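# Efficient Sets of Linear Fractional Programs with $p$ Objectives Have Exactly the Homotopy Types of Finite Complexes in $\mathbb R^{p-1}$

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the homotopy types of the (weakly, properly) efficient sets of fractional programs with $p\ge2$ objectives and a possibly unbounded feasible set. The result covers linear fractional programs, and bilevel convex-concave fractional programs with an extremal value function and semialgebraic data. The types that occur are exactly those of the finite simplicial complexes in $\mathbb R^{p-1}$, and each occurs for a linear fractional program in $p+1$ variables. In particular, two ratios in three variables can produce any finite number of connected components. This answers negatively the question whether $p$ ratios allow at most $p$ components. In two variables, the efficient and weakly efficient sets of a linear fractional program have at most two components, for every $p$. For polyhedral data with nonnegative numerators and bounded denominators, the solution sets are contractible. We also show that deciding whether a linear fractional program with two objectives has an efficient solution is NP-hard.

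**Keywords** Multiobjective fractional programming · Extremal value function · Efficient set · Connected components · Homotopy type

## 1 Introduction

Multiobjective fractional programs arise when several ratios, such as costs per unit of output, have to be made small together [1, 2]. Laghdir [3] combined them with bilevel programming in the problem

$$(\mathcal{BMFP})\quad \text{v-}\min\Big\{\Big(\frac{f_1(x,v(x))}{g_1(x,v(x))},\dots,\frac{f_p(x,v(x))}{g_p(x,v(x))}\Big):x\in\mathcal A\Big\},$$

where $v(x)$ is the optimal value of a convex follower's problem. He characterized its efficient, weakly efficient and properly efficient solutions without constraint qualifications. For proper efficiency he assumed that the denominators lie between two positive constants. Such conditions test one point at a time. A method for computing the solution sets must also know whether solutions exist and whether they can be reached from one another.

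For linear objectives on a convex polyhedron the efficient set is connected, and multiobjective simplex methods rely on this [2]. For ratios, the basic case is the linear fractional program

$$(\mathcal{LFP})\quad \text{v-}\min\Big\{\Big(\frac{F_1(x)}{G_1(x)},\dots,\frac{F_p(x)}{G_p(x)}\Big):x\in\mathcal A\Big\},$$

where $\mathcal A\subseteq\mathbb R^n$ is a nonempty convex polyhedron, $F_i$ and $G_i$ are affine, and $G_i>0$ on $\mathcal A$. Choo and Atkins [4] proved that the weakly efficient set is connected when $\mathcal A$ is bounded, and gave an unbounded example with two components. Connectedness and contractibility under compactness assumptions were developed by Benoist [5, 6] and by Huy and Yen [7]. Yen and Phuong [8] described the solution sets by monotone affine variational inequalities.

Much less is known for unbounded feasible sets. Hoa, Phuong and Yen [9] constructed programs with $p$ objectives and $p$ components, and obtained upper estimates under additional assumptions [10]. The number of components is always finite [11]. Hieu [12, Remark 3.3] records as unresolved the question whether it can exceed $p$. His own examples with many components concern variational inequalities and do not settle the fractional case.

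The aim of this paper is to answer this question and to identify all the homotopy types that can occur. We prove the following results for $p\ge 2$.

- Each solution set of an $(\mathcal{LFP})$, or of a $(\mathcal{BMFP})$ with semialgebraic data, is homotopy equivalent to a finite simplicial complex in $\mathbb R^{p-1}$. Every such complex is obtained from an $(\mathcal{LFP})$ in $p+1$ variables (Theorem 2).
- For a $(\mathcal{BMFP})$ with polyhedral data and nonnegative numerators, the bounded denominator assumption of [3] makes the solution sets contractible (Theorem 3).
- The supremum of the number of components of the (weakly) efficient set of an $(\mathcal{LFP})$ is $1$ for $n=1$, $2$ for $n=2$, and $+\infty$ for $n\ge3$ (Theorem 4).
- For $(\mathcal{LFP})$ with two objectives and $n$ part of the input, the existence of an efficient solution is NP-hard. With six objectives, simple connectedness of the efficient set is undecidable (Theorem 5).

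The construction puts a piecewise affine extremal value function in the numerators. Along each ray from the origin all the ratios then change by the same amount, and the value function decides whether the ray has a best point. The loss of solutions at infinity is the mechanism of the example in [4]. We show that it can be prescribed ray by ray.

Section 2 collects definitions and tools from semialgebraic topology. Section 3 contains the construction. Section 4 classifies the homotopy types, and Section 5 deals with the number of components and with complexity.

## 2 Preliminaries

Inequalities between vectors are componentwise, so $\eta<\eta'$ means $\eta_i<\eta_i'$ for all $i$. We write $\mathbf 1=(1,\dots,1)$, $\Delta=\{u\in\mathbb R^p_+:\sum_iu_i=1\}$, and $B_R$ for the closed Euclidean ball of radius $R$ centered at $0$. A *finite complex in $\mathbb R^q$* is the union of the simplices of a finite, possibly empty, simplicial complex in $\mathbb R^q$. Homotopy equivalence is denoted by $\simeq$.

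For $(\mathcal{BMFP})$ put $F_i=f_i(\cdot,v(\cdot))$ and $G_i=g_i(\cdot,v(\cdot))$. We assume only the following consequence of the hypotheses in [3]:

**(H)** $\mathcal A$ is nonempty, closed and convex. On $\mathcal A$, each $F_i$ is continuous, convex and nonnegative, and each $G_i$ is continuous, concave and positive.

The problem is *semialgebraic* if $\mathcal A$, $F_i$ and $G_i$ are semialgebraic. By the Tarski–Seidenberg theorem, this holds when the data of the leader and the follower are semialgebraic. It is *polyhedral* if $\mathcal A$ is a convex polyhedron and $F_i$, $-G_i$ are maxima of finitely many affine functions.

For both $(\mathcal{BMFP})$ and $(\mathcal{LFP})$ we set $\varphi_i=F_i/G_i$ and $\varphi=(\varphi_1,\dots,\varphi_p)$. Each $\varphi_i$ is continuous and quasiconvex on $\mathcal A$.

**Definition 1** A point $\bar x\in\mathcal A$ is

- *weakly efficient* if no $x\in\mathcal A$ satisfies $\varphi(x)<\varphi(\bar x)$;
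- *efficient* if $x\in\mathcal A$ and $\varphi(x)\le\varphi(\bar x)$ imply $\varphi(x)=\varphi(\bar x)$;
- *properly efficient* if it is efficient and there is $\kappa>0$ such that, whenever $x\in\mathcal A$ and $\varphi_i(x)<\varphi_i(\bar x)$, some $j$ satisfies $\varphi_i(\bar x)-\varphi_i(x)\le\kappa(\varphi_j(x)-\varphi_j(\bar x))$.

The corresponding sets $E_w\supseteq E\supseteq E_{pr}$ are called the *solution sets*. They are semialgebraic when $\mathcal A$ and $\varphi$ are.

**Proposition 1** *Let $X\subseteq\mathbb R^q$ and $Y\subseteq\mathbb R^{q'}$ be semialgebraic.*

*(a) For all large $R$, the set $X\cap B_R$ is a deformation retract of $X$.*

*(b) If $X$ is bounded, it is homotopy equivalent to a finite complex in $\mathbb R^q$.*

*(c) A continuous closed surjection $X\to Y$ with compact contractible fibers is a homotopy equivalence.*

These facts are known. Part (a) is Hardt's triviality theorem [13, Theorem 9.3.2] applied to the norm on $X$. For (b), the triangulation theorem [13, Theorem 9.2.1] makes $X$ homeomorphic to a union of open simplices of a complex in $\mathbb R^q$. This union deformation retracts onto the subcomplex of the barycentric subdivision spanned by their barycenters.

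Part (c) follows from Haver's theorem [14] that a closed $UV^\infty$ map between separable absolute neighborhood retracts is a homotopy equivalence. Semialgebraic sets are finite dimensional and locally contractible, hence are such retracts, and their compact contractible subsets have property $UV^\infty$.

We also use the scalarization theorem for linear objectives on a convex polyhedron [2, 15]. A point is weakly efficient exactly when it minimizes a weighted sum with weights in $\mathbb R^p_+\setminus\{0\}$. It is efficient exactly when it does so with strictly positive weights.

## 3 Piecewise Linear Hypersurfaces as Efficient Sets

A function $\rho:\mathbb R^p_+\to\mathbb R$ is *piecewise linear* if it is continuous and $\mathbb R^p_+$ is a finite union of polyhedral cones on each of which $\rho$ is linear. A *circuit* for $\rho$ is a list of functions $\rho_1,\dots,\rho_N=\rho$ with $\rho_i(x)=x_i$ for $i\le p$, in which each later term is $a\rho_i+b\rho_j$ or $\max\{\rho_i,\rho_j\}$ for two earlier terms. Minima and absolute values can be expressed in this way. Every piecewise linear function has a circuit, since it is a maximum of minima of its linear pieces [16].

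The recursion in the next lemma is standard; see for instance [17].

**Lemma 1** *Let $\rho$ be given by a circuit. Then $\rho=\alpha-\beta$, where $\alpha$ and $\beta$ are maxima of finitely many linear forms and are nonnegative on $\mathbb R^p_+$. There are also a convex polyhedron $\Pi$ of points $(x,y)$, two coordinates $y_\alpha,y_\beta$ of $y$, and a continuous map $x\mapsto y(x)$, such that*

- *$y_\alpha\ge\alpha(x)$ and $y_\beta\ge\beta(x)$ for all $(x,y)\in\Pi$;*
- *$(x,y(x))\in\Pi$, and both inequalities are equalities at this point.*

*If the circuit is rational, $\Pi$ and a Lipschitz constant of $\alpha+\beta$ can be computed in polynomial time.*

*Proof* We construct pairs with $\rho_k=\alpha_k-\beta_k$. For $k\le p$ take $(x_k,0)$. For $\rho_k=a\rho_i+b\rho_j$ take

$$\alpha_k=a^+\alpha_i+a^-\beta_i+b^+\alpha_j+b^-\beta_j,\qquad \beta_k=a^-\alpha_i+a^+\beta_i+b^-\alpha_j+b^+\beta_j,$$

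where $a^\pm=\max\{\pm a,0\}$. For $\rho_k=\max\{\rho_i,\rho_j\}$ take

$$\alpha_k=\max\{\alpha_i+\beta_j,\ \alpha_j+\beta_i\},\qquad\beta_k=\beta_i+\beta_j .$$

Only maxima and nonnegative combinations occur, which proves the first assertion.

To define $\Pi$, introduce a variable for each $\alpha_k$ and $\beta_k$, and replace each defining equation by "$\ge$". A maximum gives two linear inequalities. By induction, each variable is at least the corresponding function. Let $y(x)$ be the vector of the exact values. Finally, each step multiplies a common Lipschitz constant of the earlier functions by at most $2$ or $|a|+|b|$. □

Put $t(x)=x_1+\dots+x_p$ and $A=\{x\in\mathbb R^p_+:t(x)\ge1\}$.

**Theorem 1** *Let $p\ge2$, and let $\alpha,\beta$ be maxima of finitely many linear forms on $\mathbb R^p$. Assume that $\beta\ge0$ on $\mathbb R^p_+$ and that $\rho:=\alpha-\beta\le1$ on $\Delta$. Let $L>0$ be a Lipschitz constant of $\alpha+\beta$ for $\|\cdot\|_1$, and set*

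$$\varepsilon=\frac1{4pL},\qquad v=\varepsilon\max\{2\alpha-1,\ 2\beta+1\}.$$

*Consider the polyhedral $(\mathcal{BMFP})$ and the $(\mathcal{LFP})$*

$$(\mathcal P_\rho)\quad\text{v-}\min\Big\{\Big(\frac{x_i+v(x)}{t(x)}\Big)_{i=1}^p:x\in A\Big\},$$

$$(\mathcal L_\rho)\quad\text{v-}\min\Big\{\Big(\frac{x_i+r}{t(x)}\Big)_{i=1}^p:x\in A,\ r\ge v(x)\Big\}.$$

*The three solution sets of $(\mathcal P_\rho)$ are all equal to*

$$\Sigma=\{x\in\mathbb R^p_+:\rho(x)=1\},$$

*and those of $(\mathcal L_\rho)$ are all equal to the graph of $v$ over $\Sigma$. These sets are homeomorphic to $U=\{u\in\Delta:\rho(u)>0\}$.*

*Proof* Since $\rho\le t$ on $\mathbb R^p_+$, we have $\Sigma\subseteq A$. The map $u\mapsto u/\rho(u)$ is a homeomorphism from $U$ onto $\Sigma$.

Put $c=\alpha+\beta$, so that $v=\varepsilon(c+|\rho-1|)$. Let $(x,r)$ be feasible for $(\mathcal L_\rho)$, and write $t=t(x)$ and $u=x/t$. By positive homogeneity, the $i$th objective equals

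$$u_i+\varepsilon c(u)+e,\qquad\text{where}\quad e:=\frac rt-\varepsilon c(u)\ \ge\ \varepsilon\Big|\rho(u)-\frac1t\Big|. \tag{1}$$

Equality holds in (1) exactly when $r=v(x)$. Thus $e=0$ exactly when $r=v(x)$ and $x\in\Sigma$.

Suppose $e>0$. If $\rho(u)>0$, put $t'=1/\rho(u)\ge1$. Otherwise put $t'=2t$. In both cases $\varepsilon|\rho(u)-1/t'|<e$. By (1), the feasible point $(t'u,v(t'u))$ is strictly better in every objective. Hence $(x,r)$ is not weakly efficient.

Now let $(\bar x,\bar r)$ have $\bar e=0$, and let $(x,r)$ be any feasible point. The differences of their objective values are

$$d_i=(u_i-\bar u_i)+\varepsilon\big(c(u)-c(\bar u)\big)+e .$$

Put $\delta=\|u-\bar u\|_1$. The numbers $u_i-\bar u_i$ have sum zero, so the largest is at least $\delta/(2p)$. Also $\varepsilon|c(u)-c(\bar u)|\le\delta/(4p)$. Therefore

$$\max_id_i\ge\frac{\delta}{4p}+e,\qquad \min_id_i\ge-2\delta. \tag{2}$$

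If all $d_i\le0$, then $\delta=e=0$ and all $d_i=0$. So $(\bar x,\bar r)$ is efficient, and (2) shows that it is properly efficient with $\kappa=8p$.

The improving points used above satisfy $r=v(x)$. The same argument therefore applies to $(\mathcal P_\rho)$. □

*Remark 1* Problem $(\mathcal P_\rho)$ also meets the monotonicity hypotheses of [3] after the substitution $z=-x$. Take

$$\tilde v(z)=v(-z)-\sum_jz_j,\qquad f_i(z,r)=r+\sum_{j\ne i}z_j,\qquad g_i(z,r)=-\sum_jz_j.$$

Then $f_i$ and $-g_i$ are affine and nondecreasing, and the ratios are unchanged. The function $\tilde v$ is finite and convex, so it is an admissible extremal value function in [3].

## 4 Homotopy Types of the Solution Sets of $(\mathcal{BMFP})$

We first transfer the solution sets to the objective space. The next lemma and Theorem 2(a) use the following assumption, which holds for every $(\mathcal{LFP})$ and every semialgebraic $(\mathcal{BMFP})$:

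**(Q)** $\mathcal A$ is nonempty, closed, convex and semialgebraic, and each $\varphi_i$ is continuous, quasiconvex and semialgebraic on $\mathcal A$.

Let $\mathcal A_R=\mathcal A\cap B_R$ be nonempty, and choose $M$ with $\varphi<M\mathbf 1$ on $\mathcal A_R$. Define

$$Z=\{\eta\in\mathbb R^p:\text{ no }x\in\mathcal A\text{ satisfies }\varphi(x)<\eta\},$$

$$Y=\{\eta\in Z:\ \varphi(x)\le\eta\le M\mathbf 1\text{ for some }x\in\mathcal A_R\}.$$

**Lemma 2** *Assume* (Q).

*(a) $Y$ is compact and semialgebraic, and the map $\pi(\eta)=(\eta_1-\eta_p,\dots,\eta_{p-1}-\eta_p)$ embeds it in $\mathbb R^{p-1}$.*

*(b) $E_w\cap B_R\simeq Y$.*

*(c) For $S=E$ and $S=E_{pr}$, we have $S\cap B_R\simeq\varphi(S\cap B_R)\subseteq Y$.*

*Proof* The set $Z$ is closed, and $\eta'\le\eta\in Z$ implies $\eta'\in Z$. Hence

$$\Gamma=\{(x,\eta)\in\mathcal A_R\times Z:\ \varphi(x)\le\eta\le M\mathbf 1\}$$

is compact and semialgebraic. Its second projection is $Y$.

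(a) If two distinct points of $Y$ had the same image under $\pi$, they could be labeled so that $\eta'<\eta$. Some $x\in\mathcal A$ would then satisfy $\varphi(x)\le\eta'<\eta$, contradicting $\eta\in Z$. So $\pi$ is injective on the compact set $Y$.

(b) The fiber of $\Gamma$ over $\eta\in Y$ is $\{x\in\mathcal A_R:\varphi(x)\le\eta\}$, which is compact and convex. The first projection of $\Gamma$ is $\{x\in\mathcal A_R:\varphi(x)\in Z\}=E_w\cap B_R$. The fiber over such an $x$ is $\{\eta\in Z:\varphi(x)\le\eta\le M\mathbf 1\}$, which is compact and star-shaped about $\varphi(x)$. By Proposition 1(c), both projections are homotopy equivalences.

(c) Membership of $x$ in $S$ depends only on $\varphi(x)$. So $S\cap B_R$ is the full preimage of $\varphi(S\cap B_R)$ under the closed map $\varphi:\mathcal A_R\to\mathbb R^p$. It follows that $\varphi:S\cap B_R\to\varphi(S\cap B_R)$ is closed. By efficiency, its fiber over $\eta$ equals the compact convex set $\{x\in\mathcal A_R:\varphi(x)\le\eta\}$. Proposition 1(c) applies again. The inclusion in $Y$ follows from $S\subseteq E_w$. □

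We can now state the classification.

**Theorem 2** *Let $p\ge2$.*

*(a) Under* (Q), *each of $E_w$, $E$ and $E_{pr}$ is homotopy equivalent to a finite complex in $\mathbb R^{p-1}$.*

*(b) Let $K$ be a finite complex in $\mathbb R^{p-1}$. There are a polyhedral $(\mathcal{BMFP})$ in $p$ variables and an $(\mathcal{LFP})$ in $p+1$ variables, each with $p$ objectives and a common denominator, such that $E_w=E=E_{pr}\simeq K$.*

*Proof* (a) Let $S$ be one of the three sets. By Proposition 1(a), $S\simeq S\cap B_R$ for large $R$. By Lemma 2, the latter set is homotopy equivalent to a bounded semialgebraic subset of $\mathbb R^{p-1}$. Apply Proposition 1(b).

(b) Place an affine copy of $K$ in $\Delta$, and triangulate $\Delta$ so that $K$ is a subcomplex. After a barycentric subdivision, every simplex whose vertices lie in $K$ belongs to $K$ [18].

Let $\rho$ be affine on each simplex, equal to $1$ at the vertices in $K$ and to $0$ at the other vertices. Extend it to $\mathbb R^p_+$ by positive homogeneity. Then $\rho$ is piecewise linear and $\rho\le1$ on $\Delta$.

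A point $u\in\Delta$ has $\rho(u)>0$ exactly when it has a positive barycentric coordinate at some vertex in $K$. Shrinking its other barycentric coordinates to zero and renormalizing defines a deformation retraction of $\{u\in\Delta:\rho(u)>0\}$ onto $K$. Lemma 1 and Theorem 1 give the required problems. □

*Remark 2* Under (Q), every component of a solution set is contractible when $p=2$, and the homology groups of a solution set vanish in degrees at least $p-1$. In the other direction, every finite simplicial complex of dimension $d$ embeds in $\mathbb R^{2d+1}$. Its homotopy type therefore occurs for an $(\mathcal{LFP})$ with $2d+2$ objectives.

The denominator in Theorem 1 is unbounded. We show next that this cannot be avoided for a polyhedral $(\mathcal{BMFP})$. We need the compact case, which belongs to the line of results in [4–7], and we include a short proof in the form required here. The way of contracting the efficient values goes back to Peleg [19].

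**Lemma 3** *If $(\mathcal{BMFP})$ is semialgebraic and $\mathcal A$ is compact, then $E_w$ and $E$ are nonempty and contractible.*

*Proof* Take $R$ with $\mathcal A\subseteq B_R$ in Lemma 2. It suffices to treat $Y$ and $\varphi(E)$.

The function $\tau(\eta)=\max_{x\in\mathcal A}\min_i(\eta_i-\varphi_i(x))$ is continuous and nondecreasing, and $Y=\{\eta\le M\mathbf 1:\tau(\eta)=0\}$. The set $\{\eta\le M\mathbf 1:\tau(\eta)\ge0\}$ is star-shaped about $M\mathbf 1$. It retracts onto $Y$ by $\eta\mapsto\eta-\tau(\eta)\mathbf 1$. So $Y$ is nonempty and contractible.

For $\varphi(E)$, define

$$\Psi(x,y)=\sum_{i=1}^p(1+\varphi_i(x))\,G_i(x)G_i(y)\,\big(\varphi_i(y)-\varphi_i(x)\big).$$

This function is continuous and vanishes for $y=x$. It is convex in $y$, because the $i$th term is $(1+\varphi_i(x))(G_i(x)F_i(y)-F_i(x)G_i(y))$.

Let $\tau(\eta)>0$ and $C_\eta=\{x\in\mathcal A:\varphi(x)\le\eta\}$. Ky Fan's inequality [20] gives $x\in C_\eta$ with

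$$\Psi(x,y)\ge0\quad\text{for all }y\in C_\eta. \tag{3}$$

This point is efficient, since a point dominating it would belong to $C_\eta$ and violate (3). If $x$ and $x'$ both satisfy (3), then

$$0\le\Psi(x,x')+\Psi(x',x)=-\sum_iG_i(x)G_i(x')\big(\varphi_i(x)-\varphi_i(x')\big)^2 .$$

Hence $\theta(\eta):=\varphi(x)$ is well defined, with $\theta(\eta)\in\varphi(E)$ and $\theta(\eta)\le\eta$.

The map $\theta$ is continuous on $\{\tau>0\}$. Indeed, let $\eta^k\to\eta$, let $x^k$ satisfy (3) for $\eta^k$, and let $x$ be a cluster point of $(x^k)$. Then $x\in C_\eta$, and $\Psi(x,y)\ge0$ whenever $\varphi(y)<\eta$. Such points $y$ are dense in $C_\eta$, because one exists and the functions $F_i-\eta_iG_i$ are convex. So $x$ satisfies (3) for $\eta$.

For $\eta\in\varphi(E)$, put $H(\eta,0)=\eta$ and

$$H(\eta,s)=\theta\big((1-s)\eta+sM\mathbf 1\big),\qquad 0<s\le1.$$

This is defined because $\eta<M\mathbf 1$. If $(\eta^k,s_k)\to(\eta,0)$ with $\eta\in\varphi(E)$, every cluster point of $H(\eta^k,s_k)$ belongs to $\varphi(\mathcal A)$ and is at most $\eta$. By efficiency it equals $\eta$. Thus $H$ is continuous and contracts $\varphi(E)$ to the point $\theta(M\mathbf 1)$. □

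**Theorem 3** *Let $(\mathcal{BMFP})$ be polyhedral and satisfy* (H). *Assume that $0<a\le G_i\le b$ on $\mathcal A$ for all $i$. Then $E_{pr}=E$, and $E$ and $E_w$ are nonempty and contractible.*

*Proof* Let $S$ be $E$ or $E_w$. Choose $R$ so large that $\mathcal A_R\neq\emptyset$ and $S\cap B_R$ is a deformation retract of $S$. Choose $M$ with $\varphi<M\mathbf 1$ on $\mathcal A_R$. The set $\mathcal A^M=\{x\in\mathcal A:F(x)\le MG(x)\}$ is a convex polyhedron containing $\mathcal A_R$. Consider the convex polyhedron

$$\{(x,y,z):\ x\in\mathcal A^M,\ F(x)\le y\le Mb\mathbf 1,\ 0\le z\le G(x)\}.$$

Its projection on $(y,z)$ is bounded, hence a polytope, and contains $(F(x),G(x))$ for every $x\in\mathcal A^M$. Lift the vertices of this polytope to points $(x^k,y^k,z^k)$, and let $Q$ be the convex hull of the points $x^k$.

Given $x\in\mathcal A^M$, write $(F(x),G(x))=\sum_k\gamma_k(y^k,z^k)$ as a convex combination. The point $x'=\sum_k\gamma_kx^k\in Q$ satisfies $F(x')\le F(x)$ and $G(x')\ge G(x)$. Hence $\varphi(x')\le\varphi(x)$.

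Let $C=\mathcal A^M\cap B_{R'}$, where $R'\ge R$ and $Q\subseteq B_{R'}$. If a point of $C$ is dominated, or strictly dominated, by a point of $\mathcal A$, that point lies in $\mathcal A^M$ and can be replaced by a point of $Q$. So $S\cap C$ is the corresponding solution set of the problem restricted to $C$. By Lemma 3, it is nonempty and contractible. The homotopy equivalence $S\cap B_R\hookrightarrow S$ factors through $S\cap C$. Therefore $S$ is nonempty and contractible.

Finally, let $\bar x\in E$. Then $\bar x$ is efficient for the polyhedral convex objectives $F_i-\varphi_i(\bar x)G_i$. Linear scalarization, applied to the epigraph form of that problem, gives $\lambda>0$ with

$$\sum_i\lambda_iG_i(x)\big(\varphi_i(x)-\varphi_i(\bar x)\big)\ge0\qquad\text{for all }x\in\mathcal A.$$

Hence $\bar x$ is properly efficient with $\kappa=pb\max_i\lambda_i/(a\min_i\lambda_i)$. □

## 5 Connected Components of the Solution Sets of $(\mathcal{LFP})$

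In this section the numerators may have any sign. Following Yen and Phuong [8], put

$$T_i(x)=G_i(x)\nabla F_i-F_i(x)\nabla G_i,\qquad T_\lambda=\sum_i\lambda_iT_i,$$

$$\operatorname{Sol}(\lambda)=\{x\in\mathcal A:\langle T_\lambda(x),y-x\rangle\ge0\text{ for all }y\in\mathcal A\}.$$

We have $\langle T_i(x),y-x\rangle=G_i(x)G_i(y)(\varphi_i(y)-\varphi_i(x))$. Linear scalarization therefore gives

$$S=\bigcup_{\lambda\in\Lambda}\operatorname{Sol}(\lambda),$$

where $(S,\Lambda)$ is either $(E_w,\mathbb R^p_+\setminus\{0\})$ or $(E,\operatorname{int}\mathbb R^p_+)$. In both cases $\Lambda$ is convex and $\Lambda+\mathbb R^p_+\subseteq\Lambda$.

The linear part of $T_\lambda$ is skew-symmetric. For $n=2$ we can thus write

$$T_\lambda(x)=\omega(\lambda)Jx+q(\lambda),$$

where $J$ is the rotation by a right angle and $\omega,q$ are linear in $\lambda$. For $\sigma\in\{-1,0,1\}$ let

$$\Lambda_\sigma=\{\lambda\in\Lambda:\operatorname{sign}\omega(\lambda)=\sigma\},\qquad S_\sigma=\bigcup_{\lambda\in\Lambda_\sigma}\operatorname{Sol}(\lambda).$$

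**Lemma 4** *For $n=2$, each $S_\sigma$ is empty or connected.*

*Proof* Let $N_{\mathcal A}$ be the normal cone map and $\mathcal M=\sigma J+N_{\mathcal A}$. Then $S_\sigma=\mathcal M^{-1}(C)$, where

$$C=\{-q(\lambda)/|\omega(\lambda)|:\lambda\in\Lambda_\sigma\}\ \text{ if }\sigma\ne0,\qquad C=-q(\Lambda_0)\ \text{ if }\sigma=0.$$

In each case $C$ is convex. The operator $\mathcal M$ is maximal monotone. So the sets $\mathcal M^{-1}(y)$ and the closure of its range are convex [21, Chapter 12]. Its graph is a finite union of convex polyhedra $P_k$. The range is therefore closed, and $D=C\cap\operatorname{rge}\mathcal M$ is convex.

Suppose that $S_\sigma$ is the disjoint union of nonempty relatively open sets $S'$ and $S''$. Each set $\{x:(x,y)\in P_k\text{ for some }y\in C\}$ is convex, so it lies in $S'$ or in $S''$. The corresponding sets

$$D_k=\{y\in C:(x,y)\in P_k\text{ for some }x\}$$

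are closed in $D$ and cover it. Since $D$ is connected, some $y$ belongs to a set $D_k$ of each kind. Then the convex set $\mathcal M^{-1}(y)\subseteq S_\sigma$ meets both $S'$ and $S''$, a contradiction. □

**Theorem 4** *Let $\chi(p,n)$ be the supremum of the number of components of $E$ over all problems $(\mathcal{LFP})$ with $p$ objectives in $\mathbb R^n$. Then*

$$\chi(p,n)=\begin{cases}1,&p=1\text{ or }n=1,\\ 2,&p\ge2\text{ and }n=2,\\ +\infty,&p\ge2\text{ and }n\ge3.\end{cases}$$

*The same formula holds for $E_w$.*

*Proof* For $p=1$ the solution set is convex. If $\dim\mathcal A\le1$, each $\varphi_i$ is constant or strictly monotone on $\mathcal A$. Then $S$ is empty, an endpoint, or all of $\mathcal A$.

For the lower bounds, note that repeating an objective or adding variables fixed at zero changes nothing. Theorem 2(b), with $K$ a finite subset of $\mathbb R$, gives $\chi(2,3)=+\infty$. For $n=2$ we use the example of [4] in the equivalent form

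$$\text{v-}\min\Big\{\Big(\frac{x_2-1}{x_1},\frac{3-x_2}{x_1}\Big):x_1\ge2,\ 0\le x_2\le4\Big\}.$$

Its image is the triangle with vertices $(0,0)$, $(-\frac12,\frac32)$ and $(\frac32,-\frac12)$, with the origin removed. Hence $E=E_w$ consists of the two half-lines on which $x_2=0$ or $x_2=4$.

It remains to prove the upper bound when $n=\dim\mathcal A=2$. By Lemma 4 we may assume that $S_{-1}$, $S_0$ and $S_1$ are all nonempty. It is enough to show that $S_0$ meets $S_{-1}\cup S_1$.

Take $\lambda^0\in\Lambda_0$ with $\Phi:=\operatorname{Sol}(\lambda^0)\ne\emptyset$. The set $\Phi$ is the face of $\mathcal A$ on which $\langle q(\lambda^0),\cdot\rangle$ is minimal. If $\Phi=\mathcal A$, there is nothing to prove. Otherwise we shall find $\lambda\in\mathbb R^p_+$ and $x^0\in\Phi$ such that

$$\omega(\lambda)\ne0,\qquad\langle T_\lambda(x^0),y-x^0\rangle\ge0\quad\text{for all }y\in\Phi. \tag{4}$$

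This suffices, for the following reason. The tangent cone of $\mathcal A$ at $x^0$ has finitely many generators $d$. Each of them either satisfies $\langle q(\lambda^0),d\rangle>0$, or points into $\Phi$ and satisfies $\langle q(\lambda^0),d\rangle=0\le\langle T_\lambda(x^0),d\rangle$. Hence $x^0\in\operatorname{Sol}(\lambda^0+\epsilon\lambda)$ for small $\epsilon>0$, and $\lambda^0+\epsilon\lambda\in\Lambda_{-1}\cup\Lambda_1$.

If $\Phi$ is a vertex, any $\lambda\in\Lambda_1$ satisfies (4). Let $\Phi$ be an edge with direction $e$, fix $\bar x\in\Phi$, and put

$$h(x)=\langle J(x-\bar x),e\rangle,\qquad s(\lambda)=\langle T_\lambda(\bar x),e\rangle.$$

The affine function $h$ vanishes on $\Phi$ and does not change sign on $\mathcal A$. Moreover,

$$\langle T_\lambda(x),e\rangle=s(\lambda)+\omega(\lambda)h(x). \tag{5}$$

*Case 1: $\Phi$ is a segment.* Take any $\lambda\in\Lambda_1$. The expression (5) is constant on $\Phi$, so one of the two endpoints satisfies (4).

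*Case 2: $\Phi=x^0+\mathbb R_+e$.* Choose $\sigma=\pm1$ with $\sigma h\le0$ on $\mathcal A$. Take $\lambda\in\Lambda_\sigma$ and $x\in\operatorname{Sol}(\lambda)$. Since $e$ is a recession direction of $\mathcal A$,

$$0\le s(\lambda)+\omega(\lambda)h(x)\le s(\lambda).$$

This gives (4).

*Case 3: $\Phi$ is a line.* The positive affine functions $G_i$ are constant in the direction $e$. So $G_i=G_i(\bar x)(1+c_ih)$ for some constants $c_i$. With $a_i=G_i(\bar x)\langle\nabla F_i,e\rangle$, we obtain $\langle T_i(x),e\rangle=a_i(1+c_ih(x))$. Therefore

$$s(\lambda)=\sum_i\lambda_ia_i,\qquad\omega(\lambda)=\sum_i\lambda_ia_ic_i .$$

Take $\lambda'\in\Lambda_1$ and $x'\in\operatorname{Sol}(\lambda')$. Both $e$ and $-e$ are recession directions, so

$$\sum_i\lambda_i'a_i\big(1+c_ih(x')\big)=0. \tag{6}$$

The factors $1+c_ih(x')$ are positive and $\omega(\lambda')\ne0$. Hence the numbers $a_i$ take both signs.

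If all $c_i$ with $a_i\neq0$ were equal, (6) would give $s(\lambda')=0$ and then $\omega(\lambda')=0$. Thus there are $i,j$ with $a_i>0>a_j$ and $c_i\ne c_j$. Put $\lambda_i=-a_j$ and $\lambda_j=a_i$, and let the other weights be zero. Then $s(\lambda)=0$ and $\omega(\lambda)\ne0$, so (4) holds at $x^0=\bar x$. □

Theorem 1 is effective, which gives the following lower bounds on complexity. The iterated tent map in the proof is a familiar way to obtain exponentially many pieces from a short circuit; see for instance [22].

**Theorem 5** *(a) From a Boolean formula in conjunctive normal form one can compute in polynomial time an $(\mathcal{LFP})$ with two objectives and rational data, whose three solution sets coincide and have as many components as the formula has satisfying assignments. Consequently, for two objectives and $n$ part of the input:*

- *deciding whether $E\neq\emptyset$ is NP-hard;*
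- *deciding whether a nonempty $E$ is connected is coNP-hard;*
- *counting the components of $E$ is #P-hard.*

*(b) No algorithm decides whether the efficient set of a rational $(\mathcal{LFP})$ with six objectives and seven variables is simply connected.*

*Proof* (a) Let the formula have $k$ variables. On $\mathbb R^2_+$ define

$$z_1=x_1,\qquad s_j=2z_j-t(x),\qquad z_{j+1}=t(x)-|s_j|\qquad(1\le j\le k).$$

Identify $\Delta$ with $[0,1]$ through $x_1$. By induction on $k$, the zeros of $s_1,\dots,s_k$ on $\Delta$ are the points $i/2^k$ with $0<i<2^k$. Each sign vector of $(s_1,\dots,s_k)$ occurs on exactly one of the $2^k$ remaining intervals.

Represent the $j$th variable by $s_j$, its negation by $-s_j$, and a clause by the maximum of its literals. Let $\rho$ be the minimum of all clauses and all $|s_j|$. It has a rational circuit of polynomial size, and $\rho\le1$ on $\Delta$. The components of $\{u\in\Delta:\rho(u)>0\}$ are exactly the intervals that correspond to satisfying assignments.

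Apply Lemma 1, and consider the objectives of $(\mathcal L_\rho)$ on the convex polyhedron

$$\{(x,y,r):x\in A,\ (x,y)\in\Pi,\ r\ge\varepsilon(2y_\alpha-1),\ r\ge\varepsilon(2y_\beta+1)\}.$$

It has polynomial size and projects onto the feasible set of $(\mathcal L_\rho)$. By Theorem 1, each solution set consists of its points with $x\in\Sigma$ and $r=v(x)$. Moving $y$ linearly to $y(x)$ is a deformation retraction of this set onto a copy of $\Sigma$. This proves the first assertion.

The statements on existence and counting follow from the hardness of satisfiability and of counting satisfying assignments [23]. For connectedness, add a new variable $w$. Require the original formula when $w$ is true, and require all old variables to be false when $w$ is false. The new formula can be written in conjunctive normal form and has exactly one more satisfying assignment. Its efficient set is nonempty, and is connected exactly when the original formula is unsatisfiable.

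(b) From a finite group presentation one can compute a connected two-dimensional simplicial complex having that group as its fundamental group. Placing its vertices at rational points of the moment curve embeds it in $\mathbb R^5$. All steps in the proof of Theorem 2(b) can then be carried out with rational data. An algorithm as in the statement would decide whether a finitely presented group is trivial, which is impossible by the Adian–Rabin theorem [24]. □

We end with an explicit counterexample to the bound by the number of objectives.

*Example 1* Let $N\ge1$. For $j=0,\dots,2N$, put

$$u_j=\frac j{2N},\qquad \ell_j(x)=2u_jx_1-u_j^2(x_1+x_2).$$

Consider the problem

$$\text{v-}\min\Big(\frac{x_1+r}{x_1+x_2},\frac{x_2+r}{x_1+x_2}\Big)$$

subject to

$$x_1,x_2\ge0,\qquad x_1+x_2\ge1,\qquad 16r\ge2\ell_j(x)+(-1)^j\quad(j=0,\dots,2N).$$

This is $(\mathcal L_\rho)$ with $\alpha=\max_{j\text{ odd}}\ell_j$, $\beta=\max_{j\text{ even}}\ell_j$ and $L=2$. At the point $(u,1-u)\in\Delta$ we have $\ell_j=u^2-(u-u_j)^2$. Thus $\rho\le1$ on $\Delta$, and $\rho>0$ exactly when $u$ is strictly closer to some node of odd index than to every node of even index. These values of $u$ form $N$ disjoint open intervals.

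By Theorem 1, the three solution sets coincide and have exactly $N$ components. For $N=3$ this gives three components with two objectives, three variables and ten constraints.

## 6 Conclusions

For linear fractional programs, and for semialgebraic convex-concave fractional programs with an extremal value function, $p\ge2$ objectives impose a single restriction on the homotopy type of a solution set: it must be that of a finite complex in $\mathbb R^{p-1}$. For a polyhedral $(\mathcal{BMFP})$, the bounded denominator assumption of [3] rules out every type except that of a point.

Without that assumption, a method that moves continuously through efficient points can miss arbitrarily many components, already with two objectives and three variables. Theorem 4 shows that three variables are needed for this in linear fractional programs. We have not determined whether $p+1$ variables are needed in Theorem 2(b) when $p\ge3$, and we have not classified the solution sets up to homeomorphism.
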